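# Dimension-free bounds on false positives under a Beta prior on the mixture weight

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian variable selection and multiple testing, the proportion $w$ of non-null items is usually given a $\mathrm{Beta}(\alpha,\beta)$ prior. Scott and Berger observed in simulations that the number of false positives then stays bounded as spurious items are added. We prove finite-sample versions of this observation. Call an item a discovery if its posterior null probability is at most $q$ times the posterior mean of $1-w$.

Consider Gaussian regression with a known upper bound on the noise variance, and with a mixture of $g$-priors or a normal scale-mixture slab. A pure-noise response gives at most $\alpha q/(1-q)^2$ discoveries on average, **for every design matrix and any number of covariates**. With $k$ true covariates and a mixture of $g$-priors, the bound $(\alpha+k)q/(1-q)^2$ on false discoveries holds for the posterior conditioned on including them. It holds without conditioning, for an arbitrary response, when the spurious columns are spherically symmetric noise, the slab is fixed and the variance has a flat prior. For general models, including that of Scott and Berger, a weaker bound holds on average over the number of spurious items added in random order.

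In the two-groups model with independent observations, known components and $\alpha=1$, the same rule has false discovery rate at most $q/(1-q)^2$ for every configuration of nulls. The leading constant is sharp.

## 1 Introduction

Consider $p$ items, of which an unknown subset $S\subseteq[p]=\{1,\dots,p\}$ is non-null. Each item enters $S$ independently with probability $w$, and $w\sim\mathrm{Beta}(\alpha,\beta)$ with $\alpha,\beta>0$. If $L_S$ is the marginal likelihood of the data under $S$, the posterior is
$$
\Pi(S,dw)\;\propto\;L_S\,w^{\alpha+|S|-1}(1-w)^{\beta+p-|S|-1}\,dw .
$$
Throughout, $0\le L_S<\infty$ and $L_\emptyset>0$ almost surely. Two standard problems have this form.

1. **The two-groups model.** The items are test statistics, each drawn from a null density $g$ or an alternative $f$ (Efron, 2008).
2. **Variable selection.** The items are the columns of a design matrix, and $S$ is the set of non-zero coefficients.

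The Beta prior is widely used because it is believed to correct for multiplicity automatically (Scott and Berger, 2006, 2010). In Table 1 of their 2010 paper, Scott and Berger add 1, 10, 40 and 90 noise columns to ten real ones. With $w$ fixed at $1/2$ they find 0, 2, 5 and 10 false positives. With a uniform prior on $w$ they find 0, 1, 0 and 0, and they remark that the count appears to stay bounded. The available theory does not explain this in general:

- Consistency theorems make the penalty per variable grow with $p$, through the model prior or the width of the slab (Castillo, Schmidt-Hieber and van der Vaart, 2015; Yang, Wainwright and Jordan, 2016; Rossell, 2022). Their conclusions are stronger than ours, but they do not cover the uniform prior with an arbitrary slab width and design.
- Taking $\beta$ proportional to $p$ keeps the prior odds against the empty model bounded (Wilson et al., 2010), so Markov's inequality handles the global null. Under the uniform prior those odds are $p$, and the argument loses a factor of $p$.
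- The frequentist false discovery rate (FDR) theorems of Castillo and Roquain (2020) and Banerjee, Castillo and Villers (2026) are asymptotic. They concern sparse Gaussian sequences and heavy-tailed priors.

The belief is also disputed. Womack and Taylor-Rodriguez (2026) argue that beta-binomial priors penalize model size too little to control false inclusions.

Our starting point is the work of Meshcheryakov (2026) on the two-groups model. He computes the posterior of $w$ and all the local FDRs exactly, and proves log-concavity, monotonicity and evidence-ratio identities for this posterior. He leaves calibrated decision rules as a direction for future work. We show that identities of this kind give frequentist error bounds, and that they extend to regression.

Write
$$
\ell_j=\Pi(j\notin S),\qquad \hat\pi=\mathbb E_\Pi[1-w],\qquad r_j=\hat\pi/\ell_j .
$$
Thus $1-\ell_j$ is the posterior inclusion probability and $\hat\pi$ is the estimated null proportion. Fix $q\in(0,1)$ and call $j$ a *discovery* if $\ell_j\le q\hat\pi$. For a set $N$ of spurious items, let $k=p-|N|$ and let $V$ be the number of discoveries in $N$. The bound of interest is
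$$
\mathbb E V\;\le\;(\alpha+k)\,\frac{q}{(1-q)^2}. \tag{1}
$$
Here $\mathbb E$ refers to the true law of the data, with no averaging over the prior. The right side does not depend on $p$. The paper proceeds as follows.

1. We reduce (1) to the inequalities $\mathbb E r_j\le1$ for $j\in N$ (Section 2).
2. In the two-groups model with independent observations, known components and $\alpha=1$, we bound the FDR itself by $q/(1-q)^2$ (Theorem 1).
3. In Gaussian regression with a known variance bound, we prove (1) for every design under the global null. For mixtures of $g$-priors and any coefficient vector, we prove it for the posterior conditioned on containing the true model (Theorem 2, the main result).
4. We prove (1) for an arbitrary response, with a fixed slab and a flat prior on the variance, when the spurious columns are spherical noise (Theorem 3).
5. For general likelihoods we prove a weaker bound, averaged over the number of spurious items added in random order (Theorem 4).
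6. We show that the constants are sharp or nearly so, and that the main restrictions cannot simply be dropped (Section 5).

These results count false items with high inclusion probability. They do not say that the posterior concentrates on the true model, and so they are compatible with the concern that it favours models that are too large.

## 2 Structural properties of the inclusion probabilities

The two propositions below hold for all values of the $L_S$. The first is a consequence of Laplace's rule of succession. It is a Bayesian counterpart of the first-order condition for a maximum-likelihood mixture (Lindsay, 1983).

**Proposition 1.** *For every $N\subseteq[p]$, with $k=p-|N|$,*
$$
\sum_{j\in N}\Big(\frac1{r_j}-1\Big)\;\le\;(\alpha+k)\,\frac{|N|}{|N|+\beta}. \tag{2}
$$

*Proof.* Given $S$, the posterior mean of $1-w$ is $(\beta+p-|S|)/(p+\alpha+\beta)$. Put $x=\sum_{j\in N}\ell_j\le|N|$. Averaging over $S$ gives
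$$
\hat\pi=\frac{\beta+\sum_{j=1}^p\ell_j}{p+\alpha+\beta}\ge\frac{\beta+x}{p+\alpha+\beta}.
$$
Hence $\sum_{j\in N}1/r_j=x/\hat\pi\le(p+\alpha+\beta)|N|/(|N|+\beta)$. Subtract $|N|$. ∎

Let $\nu$ be the $\mathrm{Beta}(\alpha,\beta+1)$ law. For $U\subseteq[p]$ define
$$
Z(U)=\int\sum_{S\subseteq U}w^{|S|}(1-w)^{|U|-|S|}L_S\;\nu(dw).
$$
This is the evidence under $\nu$ when only the items of $U$ are candidates. Write $Z=Z([p])$ and $Z_j=Z([p]\setminus\{j\})$.

**Proposition 2 (Evidence ratio).** *There are constants $c_S>0$, not depending on the data, such that*
$$
r_j=\frac{Z}{Z_j}=1+\sum_{S\not\ni j}c_S\,\frac{L_{S\cup j}-L_S}{Z_j}. \tag{3}
$$

*Proof.* Multiplying the prior by $1-w$ turns it into a multiple of $\nu$, so $\hat\pi$ is proportional to $Z$. Excluding $j$ contributes the same factor $1-w$, so $\ell_j$ is proportional to $Z_j$ with the same constant. Pairing $S$ with $S\cup j$ in the sum for $Z$ gives the second equality, with $c_S=\int w^{|S|+1}(1-w)^{p-1-|S|}\nu(dw)$. ∎

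The quantities $1/r_j$, and $L_S/Z_j$ for $S\not\ni j$, are bounded by constants. All expectations below are therefore well defined. Put
$$
\Psi(r)=\frac{(r-1)^2}{r}=(r-1)+\Big(\frac1r-1\Big).
$$

**Corollary 1.** *If $\mathbb E r_j\le1$ for every $j\in N$, then*
$$
\mathbb E\sum_{j\in N}\Psi(r_j)\le(\alpha+k)\frac{|N|}{|N|+\beta}, \tag{4}
$$
*and (1) holds.*

*Proof.* Add $\sum_{j\in N}(r_j-1)$ to (2) and take expectations. We have $\Psi\ge0$, and a discovery has $\Psi(r_j)\ge\Psi(1/q)=(1-q)^2/q$. ∎

Markov's inequality alone would give $\mathbb EV\le q|N|$. The gain arises because a variable with mean at most one that is sometimes large must at other times fall below one, and (2) limits the total shortfall over all items.

**Remark 1 (Plain thresholds).** Suppose only models of size at most $s$ are allowed, that is, $L_S=0$ for $|S|>s$. Then $\hat\pi\ge\pi_*=(p-s+\beta)/(p+\alpha+\beta)$. For $c<\pi_*$, the bound (1) with $q=c/\pi_*$ gives
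$$
\mathbb E\,\#\{j\in N:\ell_j\le c\}\le(\alpha+k)\frac{c\,\pi_*}{(\pi_*-c)^2}. \tag{5}
$$
In regression with $n$ observations one usually has $s\le n$. For $p\gg n$ the factor $\hat\pi$ is then close to one.

## 3 The special case of the two-groups model

Let $x_1,\dots,x_p$ be observations and let $g>0$ be the null density. The alternative $f_\theta$ may have any proper prior $H$ independent of $w$, so that
$$
L_S=\int\prod_{j\in S}\frac{f_\theta(x_j)}{g(x_j)}\,H(d\theta).
$$
This includes the $K$-component Beta-Liouville mixtures of Meshcheryakov (2026), with the last component as the null.

**Corollary 2.** *Suppose that each $x_j$ with $j\in N$ has density $g$ and is independent of all the other observations. Then (1) holds, whatever the law of the remaining $k$ observations.*

*Proof.* For $S\not\ni j$, integrating $L_{S\cup j}$ over $x_j\sim g$ gives $L_S$, and $Z_j$ does not involve $x_j$. So $\mathbb Er_j=1$ by (3). ∎

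### 3.1 The top-ranked observation

For the rest of this section the alternative $f\neq g$ is known and $\alpha=1$. (If $f=g$ there are no discoveries.) Put $t_j=f(x_j)/g(x_j)$ and $y_j=t_j-1$.

To break ties, replace $x_j$ by the randomized $p$-value $U_j$ of the likelihood-ratio test. Then $y_j=y(U_j)$ for a non-increasing function $y\ge-1$ with $\int_0^1y=0$. If $x_j\sim\omega f+(1-\omega)g$, then $U_j$ has density $1+\omega y(u)$ on $(0,1)$.

Let $\bar w$ be the posterior mean of $w$ under the prior $\nu$, and let $\bar w_j$ be the same with observation $j$ left out. By (3), $r_j=1+\bar w_jy_j$. Multiplying a density with mean $h$ and variance $s^2$ by $1+wy$ and renormalizing moves the mean to
$$
h+\frac{s^2y}{1+hy}. \tag{6}
$$
In particular, $\bar w-\bar w_j$ has the sign of $y_j$.

**Proposition 3.** *Let the $x_j\sim\omega_jf+(1-\omega_j)g$ be independent, with arbitrary $\omega_j\in[0,1]$. Let $J$ be the index of the smallest $U_j$. Then*
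$$
\mathbb E\Big[\frac{\Psi(r_J)}{1+\omega_Jy_J}\,\mathbf 1\{y_J>0\}\Big]\le1. \tag{7}
$$

The proof multiplies (2) by a monotone weight and compares the weight with its leave-one-out version. Zhu and Duchi (2026) use the same kind of comparison to certify $p$-values for a mean.

*Proof.* For $a\in(0,1)$ and $u\in[0,1]$ define
$$
\kappa(a,u)=\int_0^u\frac{a\,y(s)^2}{1+a\,y(s)}\,ds<\infty,\qquad G(a,u)=\frac{\kappa(a,u)}{\kappa(a,1)} .
$$
Then $G(a,\cdot)$ is a distribution function. For $a<a'$ the ratio $(1+ay(s))/(1+a'y(s))$ is non-decreasing in $s$, so $G$ is non-increasing in $a$.

Let $u_0=\sup\{u:y(u)>0\}$ and set
$$
v=\min\big(u_0,\min_iU_i\big),\quad v_j=\min\big(u_0,\min_{i\ne j}U_i\big),\quad \Lambda=G(\bar w,v),\quad\Lambda_j=G(\bar w_j,v_j).
$$
The events $T_j=\{U_j<v_j\}$ are disjoint, and $T_j=\{J=j,\ y_j>0\}$ almost surely. Let $T_0$ be the event that none occurs.

Put $\xi_j=1-1/r_j=\bar w_jy_j/(1+\bar w_jy_j)$. Since $\int y=0$,
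$$
\mathbb E[\xi_j\mid U_{-j}]=\int_0^1\frac{\bar w_jy\,(1+\omega_jy)}{1+\bar w_jy}\,du=(\omega_j-\bar w_j)\,\kappa(\bar w_j,1).
$$
The left side of (7) therefore equals
$$
\sum_j\mathbb E\big[\bar w_j\kappa(\bar w_j,v_j)\big]=\sum_j\mathbb E\big[\omega_j\kappa(\bar w_j,v_j)-\Lambda_j\xi_j\big]. \tag{8}
$$

If $y_j>0$, then $\bar w\ge\bar w_j$ and $v\le v_j$, so $\Lambda\le\Lambda_j$. If $y_j\le0$, then $\bar w\le\bar w_j$ and $v=v_j$, so $\Lambda\ge\Lambda_j$. In both cases $(\Lambda_j-\Lambda)\xi_j\ge0$. Also $-\sum_j\xi_j\le1$, by (2) with $N=[p]$. Hence
$$
-\sum_j\Lambda_j\xi_j\le\Lambda-\sum_j(\Lambda_j-\Lambda)\xi_j\le\mathbf 1_{T_0}+\sum_j\mathbf 1_{T_j}\big\{\Lambda_j-(1+\xi_j)(\Lambda_j-\Lambda)\big\}. \tag{9}
$$

Fix $j$ and condition on $U_{-j}$. Let $Q$ be the law of $U_j$, and write $F(u)=\kappa(\bar w_j,u)$ and $\chi=Q((0,v_j))$. Regard $\xi_j$ as a function $\xi(u)$ of $U_j=u$. On $(0,v_j)$ we have $0<\xi<1$ and
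$$
\omega_j\,dF=\xi\,\omega_jy\,du\le\xi\,dQ\le\tfrac12(1+\xi)\,dQ .
$$
In particular $\omega_jF(v_j)\le\chi$. On $T_j$ we also have $\Lambda\le G(\bar w_j,U_j)=\Lambda_jF(U_j)/F(v_j)$. It follows that
$$
\mathbb E\big[\mathbf 1_{T_j}(1+\xi_j)(\Lambda_j-\Lambda)\mid U_{-j}\big]\ge2\omega_j\Lambda_j\int_0^{v_j}\Big(1-\frac{F}{F(v_j)}\Big)dF=\Lambda_j\,\omega_jF(v_j).
$$
After (9) is inserted in (8), the $j$-th term has conditional mean at most
$$
(1-\Lambda_j)\,\omega_jF(v_j)+\Lambda_j\chi\le\chi=\mathbb P(T_j\mid U_{-j}).
$$
So (8) is at most $\mathbb P(T_0)+\sum_j\mathbb P(T_j)=1$. ∎

### 3.2 The false discovery rate

Log-concavity of the posterior carries the bound from the top observation to all the others.

**Lemma 1.** *If $y_i\ge y_j>0$, then $\Psi(r_i)/y_i\ge\Psi(r_j)/y_j$.*

*Proof.* Let $i\ne j$. The posterior under $\nu$ with both observations removed has density proportional to $(1-w)^\beta\prod_{l\ne i,j}(1+wy_l)$, which is log-concave. Its mean $h$ and variance $s^2$ therefore satisfy $s\le h$ (Appendix A).

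Put $b_i=h+1/y_i$ and $b_j=h+1/y_j$, so that $h\le b_i\le b_j$. By (6), $\bar w_i=h+s^2/b_j$. Thus
$$
\frac{\Psi(r_i)}{y_i}=\frac{\bar w_i^2}{\bar w_i+1/y_i}=\frac{h^2b_j+2hs^2+s^4/b_j}{b_ib_j+s^2},
$$
and the same holds with $i$ and $j$ exchanged. The function $b\mapsto h^2b+s^4/b$ is non-decreasing for $b\ge s^2/h$, and $s^2/h\le h$. ∎

**Theorem 1 (FDR of the exact posterior).** *Let $\alpha=1$ and $\beta>0$, and let the observations be independent, with known components $f$ and $g$. For every $p$ and every fixed assignment of the observations to $f$ and $g$, the rule $\ell_j\le q\hat\pi$ satisfies*
$$
\mathrm{FDR}\le\frac{q}{(1-q)^2}.
$$
*If instead each observation is non-null independently with probability $\omega$, then $\mathrm{FDR}\le(1-\omega)q/(1-q)^2$.*

*Proof.* The rule is permutation equivariant. In the first case we may therefore place the $k$ signals uniformly at random. Let $\ell_j^*$ be the true conditional probability, given $U_1,\dots,U_p$, that $j$ is null. In the two cases,
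$$
\ell_j^*=\frac{e_k(\mathbf t_{-j})}{e_k(\mathbf t)}\qquad\text{and}\qquad\ell_j^*=\frac{1-\omega}{1+\omega y_j},
$$
where $e_k$ is the elementary symmetric polynomial and $e_{-1}=0$.

We claim that $y_i\ge y_j>0$ implies $y_i\ell_i^*\ge y_j\ell_j^*$. This is clear in the second case. In the first it follows from
$$
y_ie_k(\mathbf t_{-i})-y_je_k(\mathbf t_{-j})=(y_i-y_j)\big\{e_k(\mathbf t_{-ij})+e_{k-1}(\mathbf t_{-ij})\big\}.
$$
Together with Lemma 1, this gives $\ell_j^*\Psi(r_j)\le\ell_J^*\Psi(r_J)$ whenever $y_j>0$. A discovery has $y_j>0$ and $\Psi(r_j)\ge(1-q)^2/q$, so it satisfies
$$
\ell_j^*\le\frac{q}{(1-q)^2}\,\ell_J^*\Psi(r_J)\mathbf 1\{y_J>0\}.
$$
The conditional mean of the false discovery proportion is the average of $\ell_j^*$ over the discoveries, or zero if there are none. Hence
$$
\mathrm{FDR}\le\frac{q}{(1-q)^2}\,\mathbb E\big[\ell_J^*\Psi(r_J)\mathbf 1\{y_J>0\}\big].
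$$
In the second case, (7) with all $\omega_j=\omega$ bounds the expectation by $1-\omega$. In the first case it equals $\mathbb E[\Psi(r_J)\mathbf 1\{J\text{ is null},\ y_J>0\}]$. Condition on the labels and apply (7) with $\omega_j\in\{0,1\}$. ∎

**Remark 2.** The threshold $q=0.0455$ gives FDR below $5\%$. The proof also bounds the expected largest true local FDR among the discoveries, which is the criterion of Soloff, Xiang and Fithian (2024).

## 4 Generalization to variable selection

Now $Y\in\mathbb R^n$ is a response and $x_1,\dots,x_p\in\mathbb R^n$ are the columns of a design. The analyst may restrict attention to a family $\mathcal M$ of models that is closed under taking subsets, by setting $L_S=0$ outside $\mathcal M$. Examples are all models, the models of size at most $s$, and the linearly independent sets of columns.

### 4.1 An arbitrary fixed design

Scale the data so that the working noise variance is 1, and project out any covariates that are in every model with a flat prior. Given $S$ and a hyperparameter $\tau$, the working law of $Y$ is $\mathcal N(0,I+K_{S,\tau})$. The hyperparameter has any proper prior $H$, independent of $(w,S)$. We allow two choices.

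- **Mixtures of $g$-priors** (Liang et al., 2008): $K_{S,\tau}=\tau P_S$, where $P_S$ is the orthogonal projection onto the span of the columns in $S$.
- **Normal scale-mixture slabs:** $K_{S,\tau}=\sum_{j\in S}\tau_jx_jx_j^\top$, with any joint law for the $\tau_j\ge0$. This covers Gaussian, Laplace and Cauchy slabs with a fixed or unknown common scale.

Then $L_S=\mathbf 1\{S\in\mathcal M\}\int\varphi(Y;K_{S,\tau})H(d\tau)$, where
$$
\varphi(z;K)=\det(I+K)^{-1/2}\exp\big\{\tfrac12z^\top K(I+K)^{-1}z\big\}
$$
is the density of $\mathcal N(0,I+K)$ relative to $\mathcal N(0,I)$.

The proof of Corollary 2 fails here, because with correlated columns $Z_j$ depends on the same part of $Y$ as the evidence for $j$. The next proposition shows that this dependence always acts in the favourable direction.

**Proposition 4.** *Let $z\sim\mathcal N(0,\sigma^2I_d)$ with $0<\sigma\le1$. Suppose that*
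$$
L_S=\int a_{S,\tau}\,\varphi(z;K_{S,\tau})\,H(d\tau),
$$
*with non-random bounded weights $a_{S,\tau}\ge0$ and non-random matrices $K_{S,\tau}\succeq0$. If $a_{S\cup j,\tau}\le a_{S,\tau}$ and $K_{S\cup j,\tau}\succeq K_{S,\tau}$ for all $S\not\ni j$ and all $\tau$, then $\mathbb Er_j\le1$.*

*Proof.* Put
$$
h(z)=\frac{\sigma^{-d}\exp\{-\tfrac12(\sigma^{-2}-1)\|z\|^2\}}{Z_j(z)} .
$$
The function $1/h$ is a non-negative mixture of exponentials of positive semidefinite quadratic forms. It is therefore even and convex, and every set $\{h>c\}$ is convex and symmetric about the origin.

The numerator of $h$ is the density of $z$ relative to $\mathcal N(0,I)$. Hence, for every $S$,
$$
\mathbb E\Big[\frac{L_S}{Z_j}\Big]=\int a_{S,\tau}\,\mathbb E\,h(\zeta_{S,\tau})\,H(d\tau),\qquad\zeta_{S,\tau}\sim\mathcal N(0,I+K_{S,\tau}).
$$
Apply Anderson's inequality (Appendix A) to each set $\{h>c\}$ and integrate over $c$. This gives $\mathbb E\,h(\zeta_{S\cup j,\tau})\le\mathbb E\,h(\zeta_{S,\tau})$. Every term of the sum in (3) thus has non-positive mean. ∎

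**Theorem 2 (Every design).** *Let the design be arbitrary, and let $Y\sim\mathcal N(\mu,\sigma^2I)$ with $0<\sigma\le1$.*

*(a) Use either of the two slabs. If $\mu=0$, the expected number of discoveries is at most $\alpha q/(1-q)^2$. More generally, (1) and (4) hold for any set $N$ of columns that are orthogonal to $\mu$ and to the other $k$ columns. The correlations within $N$ are unrestricted.*

*(b) Use a mixture of $g$-priors. Let $\mu$ be any vector in the span of a set $A\in\mathcal M$ of $k$ columns, and let $N=[p]\setminus A$. Then (1) and (4) hold for the conditioned posterior $\Pi(\,\cdot\mid S\supseteq A)$. Consequently the ordinary null probabilities satisfy*
$$
\mathbb E\,\#\{j\notin A:\ell_j\le q\,\hat\pi_A\}\le(\alpha+k)\frac{q}{(1-q)^2},\qquad\hat\pi_A=\mathbb E_\Pi\big[(1-w)\mathbf 1\{S\supseteq A\}\big]. \tag{10}
$$

*Proof.* (a) Let $z$ be the projection of $Y$ onto the span of the columns in $N$. It is a centred Gaussian vector in that subspace with covariance $\sigma^2I$, independent of $Y-z$. For both slabs, orthogonality gives
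$$
\varphi(Y;K_{S,\tau})=\varphi(Y-z;K_{S\setminus N,\tau})\,\varphi(z;K_{S\cap N,\tau}).
$$
Condition on $Y-z$ and take $a_{S,\tau}=\mathbf 1\{S\in\mathcal M\}\varphi(Y-z;K_{S\setminus N,\tau})$. These weights are at most $e^{\|Y-z\|^2/2}$. Adding $j\in N$ to $S$ does not increase the weight and does not decrease $K_{S\cap N,\tau}$. Proposition 4 gives $\mathbb Er_j\le1$, and Corollary 1 applies.

(b) The conditioned posterior is a law on $w$ and on $T=S\setminus A\subseteq N$. It has the form of Section 1, with item set $N$, prior $\mathrm{Beta}(\alpha+k,\beta)$ and marginal likelihoods $L_{A\cup T}$.

Write $P_{A\cup T}=P_A+Q_T$. The matrices $Q_T$ are orthogonal projections, they increase with $T$, and their ranges are orthogonal to that of $P_A$. With $z=(I-P_A)Y$,
$$
L_{A\cup T}=\int\mathbf 1\{A\cup T\in\mathcal M\}\,\varphi(P_AY;\tau P_A)\,\varphi(z;\tau Q_T)\,H(d\tau).
$$
Since $P_A\mu=\mu$, the vector $z$ is centred Gaussian with covariance $\sigma^2I$ in the range of $I-P_A$. It is independent of $P_AY$. Condition on $P_AY$ and apply Proposition 4. The ratios $\tilde r_j$ of the conditioned posterior then have mean at most one.

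Apply Corollary 1 to this posterior, with $\alpha+k$ in place of $\alpha$ and with all its items spurious. This gives (4) and (1). Finally,
$$
\tilde r_j=\frac{\hat\pi_A}{\Pi(j\notin S,\ S\supseteq A)}\ge\frac{\hat\pi_A}{\ell_j},
$$
which gives (10). ∎

**Remark 3.** Take the uniform prior, models of size at most $s$, $p\ge10s+8$ and a pure-noise response. Then $\pi_*\ge0.9$ in (5). For every design, the expected number of variables with inclusion probability at least $1/2$ is below 3. The expected number with inclusion probability at least $0.95$ is below $0.063$.

**Remark 4.** Part (b) controls overfitting without any eigenvalue condition. Since $0\le\hat\pi-\hat\pi_A\le\Pi(S\not\supseteq A)$, the threshold in (10) is close to the usual one whenever the posterior has found the true variables. The bound does not control a variable that enters as a proxy for omitted true ones (see Example 4).

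### 4.2 Noise covariates and an arbitrary response

If the spurious columns are random noise, as in Scott and Berger's experiment, the linear model need not be correct and the variance need not be known.

Let $n\ge3$. The working model is $Y\sim\mathcal N\big(\sum_{j\in S}\theta_jx_j,\,vI\big)$, with a flat prior on $v\in(0,\infty)$. The vector $\theta$ has a proper prior $H$ on $\mathbb R^p$ that does not depend on $w$, $S$, $v$ or the design. Integrating out $v$ gives, up to a common constant,
$$
L_S=\mathbf 1\{S\in\mathcal M\}\int\Big\|Y-\sum_{j\in S}\theta_jx_j\Big\|^{2-n}H(d\theta). \tag{11}
$$
The kernel is the harmonic one familiar from shrinkage estimation (Stein, 1981).

**Theorem 3 (Noise covariates).** *Assume that the posterior given by (11) is almost surely proper. Suppose that for each $j\in N$, the conditional law of $x_j$ given $Y$ and the other columns is invariant under rotations. Then (1) and (4) hold, whatever the joint law of $Y$ and the remaining $k$ columns.*

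*Proof.* Fix $j\in N$ and $S\not\ni j$, and condition on $Y$ and all columns except $x_j$. For fixed $\theta$, put $u=Y-\sum_{i\in S}\theta_ix_i$. By Newton's shell theorem (Appendix A),
$$
\mathbb E\,\|u-\theta_jx_j\|^{2-n}=\mathbb E\,\max\big(\|u\|,\|\theta_jx_j\|\big)^{2-n}\le\|u\|^{2-n}.
$$
Integrating over $\theta$ shows that the conditional mean of $L_{S\cup j}$ is at most $L_S$. Since $Z_j$ does not involve $x_j$, (3) gives $\mathbb Er_j\le1$. ∎

### 4.3 General models

The last theorem uses no structure in the likelihood, and it counts proxies along with all other false discoveries. The price is an average over the number of spurious items and a weaker dependence on $q$.

Let $A$ be a set of $k$ genuine items, and let $1,\dots,M$ label a separate pool of further items. For each $m\le M$, run the analysis on $A\cup[m]$. Let $r_j^{(m)}$ be the resulting ratios and $V_m$ the number of discoveries in $[m]$. We make two assumptions.

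- Given all the covariates, each $L_S$ is a probability density for the data or is identically zero, and it does not depend on $m$.
- The joint law of the array $(L_S)$ is invariant under permutations of the pool. This holds for **any fixed pool taken in uniformly random order**.

Let $L^*$ be the true density of the data given all the covariates, and put
$$
D=\mathbb E\log\frac{L^*}{Z(A)},\qquad\psi(r)=\frac1r-1+\log r\ge0,\qquad\mathcal H_M=\sum_{m=1}^M\frac1m .
$$
If the pool is spurious, meaning that the law of the data depends only on the covariates in $A$, then $D$ does not depend on the pool or on $M$.

**Theorem 4 (General models).** *Under these two assumptions,*
$$
\frac1{\mathcal H_M}\sum_{m=1}^M\frac1m\,\mathbb E\sum_{j=1}^m\psi\big(r_j^{(m)}\big)\le\alpha+k+\frac D{\mathcal H_M}. \tag{12}
$$
*In particular,*
$$
\frac1{\mathcal H_M}\sum_{m=1}^M\frac{\mathbb EV_m}{m}\le\frac{\alpha+k+D/\mathcal H_M}{\log(1/q)-1+q}. \tag{13}
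$$

*Proof.* We may assume $D<\infty$. Write $\rho_m=r_m^{(m)}$. By permutation invariance and (2),
$$
\frac1m\,\mathbb E\sum_{j=1}^m\psi\big(r_j^{(m)}\big)\le\frac{\alpha+k}{m+\beta}+\mathbb E\log\rho_m .
$$
Each $\log\rho_m$ is bounded below. By (3), $\rho_m=Z(A\cup[m])/Z(A\cup[m-1])$, so the logarithms telescope:
$$
\sum_{m=1}^M\mathbb E\log\rho_m=D+\mathbb E\log\frac{Z(A\cup[M])}{L^*}\le D .
$$
The last step is Jensen's inequality, since $Z(A\cup[M])$ integrates to at most one. This proves (12). Each discovery contributes at least $\psi(1/q)$ to the inner sum, which gives (13). ∎

The telescoping step is the familiar one for cumulative predictive risk (Barron, 1987), run here over candidate variables instead of observations. All terms in (13) are non-negative, so the ordinary average $M^{-1}\sum_m\mathbb EV_m$ is at most $\mathcal H_M$ times its right side.

Theorem 4 covers the model of Scott and Berger (2010). There the intercept and $\sigma$ are unknown, with prior density $1/\sigma$, the columns are centred, and the coefficients have a mixture of $g$-priors. For $S\in\mathcal M$ with rank $d_S$ and coefficient of determination $R_S^2$,
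$$
L_S=\int(1+\tau)^{(n-1-d_S)/2}\big\{1+\tau(1-R_S^2)\big\}^{-(n-1)/2}H(d\tau). \tag{14}
$$

**Corollary 3.** *Use (14) with $\alpha=\beta=1$. Let the design be arbitrary, with the pool taken in uniformly random order. Let $Y$ be Gaussian with covariance $\sigma^2I$, and let its centred mean $\mu$ lie in the span of the columns in $A\in\mathcal M$. Then (13) holds with*
$$
D\le\log\binom{k+2}2+\int\Big\{\frac k2\log(1+\tau)+\frac{\|\mu\|^2}{2\sigma^2(1+\tau)}\Big\}H(d\tau).
$$

*Proof.* Take as data the direction of the centred response, a point on the unit sphere of an $(n-1)$-dimensional space. The integrand of (14) is the density, relative to the uniform law, of the direction of an $\mathcal N(0,I+\tau P_S)$ vector (compare Berger, Pericchi and Varshavsky, 1998). So Theorem 4 applies.

Since $\int w^k\nu(dw)=\binom{k+2}2^{-1}$, we have $Z(A)\ge L_A/\binom{k+2}2$. Kullback–Leibler divergence is convex and does not increase when vectors are replaced by their directions. Hence
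$$
\mathbb E\log\frac{L^*}{L_A}\le\int\mathrm{KL}\big(\mathcal N(\mu/\sigma,I)\,\big\|\,\mathcal N(0,I+\tau P_A)\big)H(d\tau).
$$
The integrand equals $\frac{d_A}2\big\{\log(1+\tau)-\frac\tau{1+\tau}\big\}+\frac{\|\mu\|^2}{2\sigma^2(1+\tau)}$, and $d_A\le k$. ∎

For the unit-information prior $\tau=n$, with $M\ge n$ and $\|\mu\|^2/(n\sigma^2)$ bounded, the numerator in (13) is $O(k+1)$ uniformly in the design, $n$ and $M$.

## 5 Sharpness and counterexamples

**Example 1 (The constant in (4) is exact).** Take an orthonormal design with all models allowed, $\mu=0$, $\sigma=1$ and a $g$-prior with fixed $\tau$. Here $\mathbb Er_j=1$, so $\mathbb E\Psi(r_j)=\mathbb E[1/r_j]-1$. As $\tau\to\infty$ the posterior concentrates on the empty model, and $1/r_j\to(p+\alpha+\beta)/(p+\beta)$ boundedly. The left side of (4) therefore tends to the right side.

**Example 2 (The leading constants in Section 3 are exact).** Let all observations be null, and let $f$ be $g$ conditioned on a set of probability $\varepsilon$. An observation in this set has
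$$
r_j\ge1+\frac{\alpha(1/\varepsilon-1)}{p+\alpha+\beta}.
$$
Choose $\varepsilon$ to make the right side $1/q$. As $p\to\infty$, we get $\mathbb EV=p\varepsilon\to\alpha q/(1-q)$. For $\alpha=1$ the FDR tends to $1-e^{-q/(1-q)}\ge q$.

In the remaining examples $\alpha=\beta=1$ and all models are allowed.

**Example 3 (Theorem 1 needs the factor $\hat\pi$).** Take two null observations. Let the likelihood ratio equal $T$ with null probability $(7/8)/(T-1/8)$, and $1/8$ otherwise. The posterior odds that item 1 is non-null are $t_1(1+2t_2)/(2+t_2)\ge10t_1/17$. With $q=(1+10T/17)^{-1}$, the rule $\ell_j\le q$ selects every item with $t_j=T$. As $T\to\infty$, its FDR is asymptotic to $\frac{35}{34}q$, which exceeds $q/(1-q)^2$.

**Example 4 (In (10), $\hat\pi_A$ cannot be replaced by $\hat\pi$).** In $\mathbb R^3$ take $x_1=(1,0,0)$, $x_2=(0,1,0)$ and $x_3=(1,1,\tau^{-2})$. Let $\mu=\tau(x_1+x_2)$ and $A=\{1,2\}$, and use the $g$-prior with $\tau\to\infty$. The model $\{3\}$ has residual sum of squares $O_P(1)$, while the other models of size at most one have residual sum of squares of order $\tau^2$. Larger models pay a further factor of at most $(1+\tau)^{-1/2}$. So $\ell_3\to0$ and $\hat\pi\to3/5$ in probability. For every $q$, the proxy $x_3$ is a discovery with probability tending to one.

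**Example 5 (Unknown variance).** Use (14) with $n=3$, fixed $\tau$, $\mu=0$ and non-zero centred columns $x_1=\dots=x_{p-1}\perp x_p$. Models of rank 0 or 2 have $L_S=1$, and models of rank 1 have $L_S\to0$ almost surely as $\tau\to\infty$. The limiting posterior is the prior conditioned on the rank not being 1. Under it, $\ell_p\le2/(p+1)$, and $\hat\pi\to1/3$ as $p\to\infty$.

Thus $r_p$ is of order $p$ although the response is pure noise. Theorem 2(a) therefore fails for (14). Since $k=D=0$ here, (12) also cannot hold for each $m$ separately.

## 6 Conclusion

The multiplicity correction supplied by a Beta prior rests on two facts. The rule of succession bounds the sum of the $1/r_j-1$ over the spurious items by $\alpha+k$. Each $r_j$ is also the ratio of the evidence with and without one candidate. Whenever these ratios have mean at most one, the expected number of false discoveries is bounded independently of the number of candidates.

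Independence gives this condition in the two-groups model, Anderson's inequality gives it for fixed designs, and Newton's shell theorem gives it for noise covariates. In general models the logarithms of the ratios telescope, which yields an averaged bound.

We have not shown that, in the setting of Theorem 2(b), the total number of false discoveries including proxies has mean $O(k+1)$ for each fixed design. Example 4 shows that such a bound could not vanish as $q\to0$, and Corollary 3 gives only an averaged version.

## Appendix A. Classical results used

1. **Anderson's inequality** (Anderson, 1955). If $\zeta_1\sim\mathcal N(0,\Sigma_1)$ and $\zeta_2\sim\mathcal N(0,\Sigma_2)$ with $\Sigma_2\succeq\Sigma_1$, then $\mathbb P(\zeta_2\in C)\le\mathbb P(\zeta_1\in C)$ for every convex set $C$ with $C=-C$.
2. **Log-concave moment bound** (Barlow and Proschan, 1975). A non-negative random variable with a log-concave density has an increasing failure rate. Its standard deviation is therefore at most its mean.
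3. **Newton's shell theorem.** If $n\ge3$ and $\zeta$ is uniform on the sphere of radius $\rho$ about the origin in $\mathbb R^n$, then $\mathbb E\|u-\zeta\|^{2-n}=\max(\|u\|,\rho)^{2-n}$.
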